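# The Last Overshoot: A Short Proof of the MemPrice Allocation and Occupancy Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a bounded context must ration it over an interaction of unknown length. MemPrice (Zong et al., 2026) does so through a price driven by a virtual queue, and its main theorem bounds both same-state regret and cumulative excess occupancy. The existing proof controls occupancy by an induction that tracks the queue against a moving threshold. We show that it suffices to examine one round: the last in which occupancy exceeds its target. A single inequality gives the occupancy bound when read at that round, and the regret bound when summed over all rounds. The proof is self-contained and needs no threshold sequence, inductive queue bound, or summation by parts. It establishes the full theorem under the original assumptions, with a slightly smaller additive constant.

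## 1 Introduction

Language agents accumulate more history than their active context can hold, so they must repeatedly decide how much of each memory to keep. Zong, Piao, Jiang, and Tsung (2026) cast this decision as online resource allocation. Their algorithm, MemPrice, records excess context usage in a virtual queue and converts that record into a price. Their main result, Theorem 1, gives a hard capacity guarantee, a regret bound, and an $O(\sqrt T)$ bound on cumulative excess occupancy, all without knowledge of the horizon $T$.

However, their proof, which is the only earlier one we know of, uses more machinery than these conclusions require. For occupancy, it introduces a growing threshold, shows that the queue cannot increase while above it, and propagates a queue bound by a two-case induction. For regret, it makes a separate optimality comparison and controls a weighted drift through summation by parts.

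Our proof starts from the *last overshoot*, the final round whose occupancy is above target. Later rounds cannot add to the cumulative excess. The excess from earlier rounds is at most the current queue, which is a known multiple of the current price. That price must be moderate, because the algorithm was willing to overshoot at it. Our contributions are:

- We replace the threshold induction by an argument at one round. This also reduces the additive term in the occupancy bound from $B$ to $(1-\alpha)B$.
- We obtain both guarantees from one priced comparison. For regret, the only other tools are weak duality and a one-line telescoping inequality. Appendix C contains the complete proof.
- We recover the expectation-feasible guarantee, Theorem 2 of Zong et al., from the same inequalities.

**Relation to prior work.** The model, algorithm, benchmarks, and theorems are due to Zong et al. (2026), and our contribution is the simpler argument. Its regret part is a streamlined form of their drift-plus-penalty analysis (see Neely, 2010). Its occupancy part differs from theirs and is closest to the last-crossing argument that Feng et al. (2022) use in constrained bidding. Appendix A gives the origins of each ingredient.

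## 2 Problem Formulation

**Memory allocation.** Fix a capacity $B>0$ and a target ratio $\alpha\in(0,1]$. In round $t$, an allocation assigns one of finitely many available representations to each of finitely many resident memories. Allocation $a$ occupies $G_t(a)\ge0$ units of context and has utility $U_t(a)$, of which the algorithm sees an estimate $\widehat U_t(a)$. Put $g_t(a)=G_t(a)/B$.

**Feasible choices.** Let $\mathcal A_t$ be the finite set of allocations that are available in the algorithm's current memory state and fit within capacity. Zong et al. denote this set by $\mathcal A_t^{\mathrm{alg}}(B)$. We use two properties of their model:

1. Every $a\in\mathcal A_t$ has $0\le g_t(a)\le1$.
2. Deleting everything is always feasible and has zero utility and zero occupancy.

**Compression and refresh.** Irreversible compression and periodic memory refresh determine how the feasible sets evolve. Their details play no role in the proof. We allow $\mathcal A_t$, $G_t$, $U_t$, and $\widehat U_t$ to be random and to depend arbitrarily on the past.

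## 3 Algorithm

**Queue and price.** Fix $c>0$ and write $[x]_+=\max\{x,0\}$. Starting from $Q_1=0$, MemPrice uses

$$
\eta_t=\frac{c}{\sqrt t},\qquad \lambda_t=\eta_tQ_t,\qquad Q_{t+1}=\bigl[Q_t+g_t(a_t)-\alpha\bigr]_+ . \tag{1}
$$

A refresh resets neither the queue nor the round counter.

**Priced allocation.** The allocation in round $t$ is any

$$
a_t\in\operatorname*{arg\,max}_{a\in\mathcal A_t}\bigl\{\widehat U_t(a)-\lambda_tg_t(a)\bigr\}. \tag{2}
$$

## 4 Theoretical Analysis

We first recall the benchmark and assumptions of Zong et al. The *global same-state* benchmark chooses, in hindsight, from the feasible sets that MemPrice encountered:

$$
\operatorname{OPT}^{\mathrm{gss}}_T=\max\Bigl\{\sum_{t=1}^TU_t(b_t)\;:\;b_t\in\mathcal A_t\text{ for all }t,\ \ \sum_{t=1}^Tg_t(b_t)\le\alpha T\Bigr\}. \tag{3}
$$

Regret and occupancy violation are

$$
\operatorname{Reg}^{\mathrm{gss}}_T=\mathbb E\Bigl[\operatorname{OPT}^{\mathrm{gss}}_T-\sum_{t=1}^TU_t(a_t)\Bigr],\qquad
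\operatorname{Viol}_T=B\Bigl[\sum_{t=1}^T\bigl(g_t(a_t)-\alpha\bigr)\Bigr]_+ .
$$

Let $e_t=\max_{a\in\mathcal A_t}|\widehat U_t(a)-U_t(a)|$ and $\mathcal E_T=\sum_{t=1}^T\mathbb E[e_t]$.

**Assumption 1 (Bounded utility and estimation error).** For some constants $\overline U>0$ and $\overline\epsilon\ge0$, each round almost surely has $0\le U_t\le\overline U$ on $\mathcal A_t$ and $e_t\le\overline\epsilon$.

The second assumption concerns the *priced frontier*

$$
\Phi_t(\lambda)=\max_{a\in\mathcal A_t}\bigl\{U_t(a)-\lambda\bigl(g_t(a)-\alpha\bigr)\bigr\},\qquad\lambda\ge0. \tag{4}
$$

**Assumption 2 (Priced-frontier regularity).** For some deterministic sequence $\Delta_T=o(T)$, each $T$ almost surely satisfies

$$
\inf_{\lambda\ge0}\sum_{t=1}^T\Phi_t(\lambda)\le\Delta_T+\sum_{t=1}^T\inf_{\mu\ge0}\Phi_t(\mu).
$$

**Theorem 1 (Same-state allocation and occupancy guarantees).** *MemPrice has $G_t(a_t)\le B$ in all rounds. Let $T\ge1$. Under Assumption 1, almost surely,*

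$$
\operatorname{Viol}_T\le B\left(\frac{\overline U+2\overline\epsilon}{\alpha c}\sqrt T+1-\alpha\right). \tag{5}
$$

*If Assumption 2 also holds, then*

$$
\operatorname{Reg}^{\mathrm{gss}}_T\le c\sqrt T+2\mathcal E_T+\Delta_T . \tag{6}
$$

This is Theorem 1 of Zong et al., with $1-\alpha$ in place of $1$ in (5). Both bounds come from the inequality

$$
\alpha\lambda_t\;\le\;\Phi_t(\lambda_t)\;\le\;U_t(a_t)+2e_t-\lambda_t\bigl(g_t(a_t)-\alpha\bigr).
$$

At an overshoot the final term can be dropped, which bounds the price. Summed over all rounds, the final term contributes at most $c\sqrt T$, which bounds the regret. Appendix C gives the details, and Table 1 compares the two proofs.

*Table 1: Steps in the two proofs of Theorem 1.*

| Step | Zong et al. (2026, Appendix E) | This paper |
|---|---|---|
| Optimality of $a_t$ | Separate comparisons for regret and occupancy | One comparison |
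| Occupancy | Threshold sequence, nonpositive drift above it, and a two-case induction | That comparison at the last overshoot |
| Pricing term | Drift of $Q_t^2$, reweighted and summed by parts | $\lambda_tQ_t$ telescopes directly |
| Benchmark | Weak duality at a selected common price | Weak duality, with no price selected |

## 5 Conclusions

The occupancy guarantee of MemPrice follows from the optimality of one decision, the last that exceeds the target. The inequality expressing that optimality also gives the regret guarantee. The simplification is greatest for occupancy, since the regret bound still rests on weak duality and a quadratic potential. The result keeps the scope of the original theorem: regret is measured on the memory states that the algorithm reaches and depends on estimation error and frontier regularity.

## References

A. N. Angelopoulos, E. J. Candès, and R. J. Tibshirani. Conformal PID control for time series prediction. arXiv:2307.16895, 2023.

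S. R. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. arXiv:2011.10124, version of November 2021.

S. R. Balseiro, K. Bhawalkar, Z. Feng, H. Lu, V. Mirrokni, B. Sivan, and D. Wang. A field guide for pacing budget and ROS constraints. arXiv:2302.08530, 2023.

Z. Feng, S. Padmanabhan, and D. Wang. Online bidding algorithms for return-on-spend constrained advertisers. arXiv:2208.13713, 2022.

M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool, 2010.

Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120:221–259, 2009.

B. Tan and R. Srikant. Online advertisement, optimization and stochastic networks. arXiv:1009.0870, 2010.

Y. Zong, S. Piao, J. Jiang, and F. Tsung. MemPrice: Online memory allocation via adaptive pricing for long-horizon agents. arXiv:2610.24955, 2026.

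## Appendix A: Related Works

**Virtual queues and dual prices.** Squaring the queue recursion and bounding cumulative excess by the queue are standard in Lyapunov optimization (Neely, 2010), where $1/\eta_t$ corresponds to a growing trade-off parameter. Placing a monotone step size inside the potential, so that it telescopes, is familiar from dual averaging (Nesterov, 2009). Weak duality and a zero-consumption action are basic tools in online allocation (Balseiro et al., 2021). The frontier comparison with error $2e_t$ and the use of the all-delete allocation both appear in Zong et al. (2026). We combine them into one inequality.

**Pathwise control of violations.** Deterministic queue bounds are commonly obtained from a threshold above which the queue stops growing, as in the overdraft bound of Tan and Srikant (2010). Angelopoulos et al. (2023, Proposition 2) treat a growing threshold by a two-case induction of the kind used for MemPrice. Feng et al. (2022, Section 3.2) instead split the horizon at the last time the cumulative violation is below a chosen level, and then estimate the remaining increments; see also Balseiro et al. (2023, Lemma 4). Our argument is a variant of this last-time device. It splits at the last positive increment, so there is no level to choose and the remaining increments can be discarded.

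## Appendix B: Expectation-Feasible Same-State Benchmark

Zong et al. also consider a benchmark whose budget holds only in expectation. Let $\operatorname{OPT}^{\mathrm{egss}}_T$ be the supremum of $\mathbb E\sum_{t=1}^TU_t(b_t)$ over measurable, possibly randomized, hindsight choices $b_t\in\mathcal A_t$ with $\mathbb E\sum_{t=1}^Tg_t(b_t)\le\alpha T$. Set

$$
\operatorname{Reg}^{\mathrm{egss}}_T=\operatorname{OPT}^{\mathrm{egss}}_T-\mathbb E\sum_{t=1}^TU_t(a_t).
$$

**Assumption 3 (Expected priced-frontier regularity).** There are deterministic sequences $\lambda_T^\star\ge0$ and $\Delta^{\mathrm E}_T=o(T)$ with

$$
\mathbb E\sum_{t=1}^T\Phi_t(\lambda_T^\star)\le\Delta^{\mathrm E}_T+\mathbb E\sum_{t=1}^T\inf_{\mu\ge0}\Phi_t(\mu)\qquad\text{for all }T.
$$

**Theorem 2 (Expectation-level guarantee).** *If Assumptions 1 and 3 hold, then every $T\ge1$ satisfies*

$$
\operatorname{Reg}^{\mathrm{egss}}_T\le c\sqrt T+2\mathcal E_T+\Delta^{\mathrm E}_T,\qquad
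\mathbb E\Bigl[\frac1T\sum_{t=1}^Tg_t(a_t)\Bigr]\le\alpha+\frac{\overline U+2\overline\epsilon}{\alpha c\sqrt T}+\frac{1-\alpha}{T}.
$$

## Appendix C: Proof of Theorem 1

The capacity bound holds because $a_t\in\mathcal A_t$. Fix $T$ and a realization on which the relevant assumptions hold. Write $z_t=g_t(a_t)-\alpha\in[-\alpha,1-\alpha]$.

**One priced comparison.** We have

$$
\alpha\lambda_t\;\le\;\Phi_t(\lambda_t)\;\le\;\widehat U_t(a_t)+e_t-\lambda_tz_t\;\le\;U_t(a_t)+2e_t-\lambda_tz_t . \tag{7}
$$

The first inequality evaluates (4) at the all-delete allocation. The second uses $U_t\le\widehat U_t+e_t$ and the choice (2). The third uses $\widehat U_t\le U_t+e_t$.

**Occupancy at the last overshoot.** If no $t\le T$ has $z_t>0$, then $\operatorname{Viol}_T=0$. Otherwise let $\tau$ be the last such round. There (7) gives $\alpha\lambda_\tau\le\overline U+2\overline\epsilon$. Since $z_t\le Q_{t+1}-Q_t$ for $t<\tau$ and $z_t\le0$ for $\tau<t\le T$,

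$$
\sum_{t=1}^Tz_t\;\le\;Q_\tau+z_\tau\;=\;\frac{\lambda_\tau\sqrt\tau}{c}+z_\tau\;\le\;\frac{\overline U+2\overline\epsilon}{\alpha c}\sqrt T+1-\alpha .
$$

The right side is nonnegative, so (5) follows.

**Same-state regret.** From (1), $\eta_{t+1}\le\eta_t$, and $z_t^2\le1$,

$$
\lambda_{t+1}Q_{t+1}\;\le\;\eta_t(Q_t+z_t)^2\;\le\;\lambda_tQ_t+2\lambda_tz_t+\eta_t .
$$

The sequence $\lambda_tQ_t$ starts at zero and is nonnegative, so summing gives $-\sum_{t=1}^T\lambda_tz_t\le\frac12\sum_{t=1}^T\eta_t\le c\sqrt T$. Hence (7) yields

$$
\sum_{t=1}^T\Phi_t(\lambda_t)\;\le\;\sum_{t=1}^T\bigl(U_t(a_t)+2e_t\bigr)+c\sqrt T . \tag{8}
$$

For $\lambda\ge0$ and $(b_t)$ feasible in (3), definition (4) gives $U_t(b_t)\le\Phi_t(\lambda)+\lambda(g_t(b_t)-\alpha)$, and the last terms have nonpositive sum. Together with Assumption 2, this shows

$$
\operatorname{OPT}^{\mathrm{gss}}_T\;\le\;\inf_{\lambda\ge0}\sum_{t=1}^T\Phi_t(\lambda)\;\le\;\Delta_T+\sum_{t=1}^T\Phi_t(\lambda_t).
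$$

Substituting (8) and taking expectations proves (6). ∎

## Appendix D: Proof of Theorem 2

Inequalities (5) and (8) do not use Assumption 2. Let $(b_t)$ be expectation-feasible. Because $\lambda_T^\star$ is deterministic and nonnegative, (4) and Assumption 3 give

$$
\mathbb E\sum_{t=1}^TU_t(b_t)\;\le\;\mathbb E\sum_{t=1}^T\Phi_t(\lambda_T^\star)\;\le\;\Delta^{\mathrm E}_T+\mathbb E\sum_{t=1}^T\Phi_t(\lambda_t).
$$

Substitute (8) and take the supremum over $(b_t)$ to obtain the regret bound. The occupancy bound follows from (5), since $\frac1T\sum_{t=1}^Tg_t(a_t)\le\alpha+\operatorname{Viol}_T/(BT)$. ∎
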